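# Least squares estimation with complexity penalties: a proof by sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van de Geer (2001) bounds the error of a penalized least squares estimator by means of the entropy of the sets $\mathcal G_*(\delta)=\{g\in\mathcal G:\ \|g-g_*\|^2+\mathrm{pen}^2(g)\le\delta^2\}$. Her proof peels $\mathcal G$ into shells and applies a maximal inequality on each of them. We prove the theorem directly, by sorting the functions and attaching each to an earlier one. This takes one scalar tail bound per function and a single union bound. The class and the penalty are arbitrary, and the constants are explicit.

**1. Introduction.** Suppose that we observe

$$Y_i=g_0(z_i)+W_i,\quad i=1,\ldots,n,$$

at fixed points $z_1,\ldots,z_n$ of a set $\mathcal Z$. The function $g_0:\mathcal Z\to\mathbf R$ is to be estimated. The errors are independent, have mean zero, and satisfy

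$$\mathbf E\exp[W_i^2/K^2]\le 2,\quad i=1,\ldots,n, \tag{1.1}$$

for some $0<K<\infty$.

Theorem 2.1 of van de Geer (2001) gives a rate of convergence for least squares over any class $\mathcal G$, with any penalty. Its proof has two layers. The inner one, quoted from van de Geer (2000), is an exponential version of the maximal inequality of Dudley (1967). It is obtained by chaining through a sequence of nets. The outer one is the peeling device, which goes back to Alexander (1985): the maximal inequality is applied at the radii $2\delta,4\delta,\ldots$, and the probabilities are added. Written out in full, the argument needs a net for every pair of a radius and a resolution.

The purpose of this note is to replace both layers by one construction. We list the functions in the order in which they enter the sets $\mathcal G_*(r)$, and give each a parent that comes earlier in the list. The path from a function to the root then visits only functions that are at most as complex. So the same tree serves at all radii, and no supremum over a ball or a shell has to be estimated.

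The rest of this section fixes the notation and proves the scalar tail bound. The theorem and its proof are in Section 2. Section 3 has two examples, the second of which recovers the maximal inequality from the theorem. Section 4 compares the argument with earlier work.

We write

$$\|g\|^2=\frac1n\sum_{i=1}^n g(z_i)^2,\qquad \langle W,g\rangle=\frac1n\sum_{i=1}^n W_i\,g(z_i).$$

**Definition.** *For a set $T$ of functions, $N(u,T)$ is the least number of closed $\|\cdot\|$-balls of radius $u$ whose union contains $T$. The entropy of $T$ is $H(u,T)=\log(N(u,T)\vee1)$.*

The centers need not lie in $T$. Requiring this, or using open balls, can only increase the entropy, so Theorem 2.1 also holds under those conventions.

The only probabilistic input is the following standard form of Hoeffding's inequality. The proof is the usual one (compare Vershynin (2018), Section 2.5).

**Lemma 1.1.** *For every function $f$ and every $t>0$,*

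$$\mathbf P\left(\sqrt n\,\langle W,f\rangle>2K\|f\|\sqrt t\right)\le e^{-t}.$$

**Proof.** Let $V=W_i/K$. For $|\lambda|\le1$, the inequality $e^y\le y+e^{y^2}$ and Jensen's inequality give $\mathbf Ee^{\lambda V}\le2^{\lambda^2}\le e^{\lambda^2}$. For $|\lambda|\ge1$, the inequality $\lambda V\le\lambda^2/4+V^2$ gives $\mathbf Ee^{\lambda V}\le2e^{\lambda^2/4}\le e^{\lambda^2}$. We may assume $\|f\|>0$. By independence, $Z=\sqrt n\langle W,f\rangle/(K\|f\|)$ also satisfies $\mathbf Ee^{\lambda Z}\le e^{\lambda^2}$. Apply Markov's inequality with $\lambda=\sqrt t$. □

**2. Penalized least squares.** Let $\mathcal G$ be any class of functions, not necessarily containing $g_0$, and let $\mathrm{pen}:\mathcal G\to[0,\infty)$ be any penalty. Let $\hat g_n$ be a minimizer over $\mathcal G$, assumed to exist, of

$$\frac1n\sum_{i=1}^n(Y_i-g(z_i))^2+\mathrm{pen}^2(g). \tag{2.1}$$

Fix any $g_*\in\mathcal G$, and put

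$$\tau^2(g|\tilde g)=\|g-\tilde g\|^2+\mathrm{pen}^2(g),$$

$$\mathcal G_*(r)=\{g\in\mathcal G:\ \tau(g|g_*)\le r\},\qquad J_*(r)=\int_0^rH^{1/2}(u,\mathcal G_*(r))\,du.$$

**Theorem 2.1.** *Assume that $\Psi_*(r)\ge J_*(r)\vee r$ for $r>0$, and that $\Psi_*(r)/r^2$ is non-increasing. Let $c\ge500K$, and let $\delta_n>0$ satisfy $\sqrt n\,\delta_n^2\ge c\,\Psi_*(\delta_n)$. Then for all $\delta\ge\delta_n$,*

$$\mathbf P\left(\tau^2(\hat g_n|g_0)\ge2(\tau^2(g_*|g_0)+\delta^2)\right)\le2\exp\left[-\frac{n\delta^2}{c^2}\right]. \tag{2.2}$$

Taking $c=500K\vee2$ gives Theorem 2.1 of van de Geer (2001). If $\hat g_n$ is not measurable, (2.2) holds for the outer probability.

**Proof.** Fix $\delta\ge\delta_n$. The assumptions give

$$J_*(r)\vee r\le\sqrt n\,r^2/c,\quad r\ge\delta. \tag{2.3}$$

In particular, $x=n\delta^2/c^2\ge1$. Write $r(g)=\tau(g|g_*)\vee\delta$. We shall show that, with probability at least $1-2e^{-x}$,

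$$\langle W,g-g_*\rangle\le\frac{40K}{c}\,r^2(g)\quad\text{for all }g\in\mathcal G. \tag{2.4}$$

This suffices, by the same algebra as in the original proof. Let $a=\tau(\hat g_n|g_0)$ and $b=\tau(g_*|g_0)$. Comparing the values of (2.1) at $\hat g_n$ and $g_*$ gives $a^2-b^2\le2\langle W,\hat g_n-g_*\rangle$. If $a^2\ge2(b^2+\delta^2)$, then

$$r^2(\hat g_n)\le2a^2+2b^2\le6(a^2-b^2)\le12\langle W,\hat g_n-g_*\rangle,$$

which contradicts (2.4), because $480K<c$.

*Sorting.* The vectors $W$ violating (2.4) form a union of open subsets of $\mathbf R^n$, one for each $g$. Such a union equals a countable subunion. It is therefore enough to prove the probability bound with $g$ ranging over a finite subset of $\mathcal G$ that contains $g_*$. List this subset with $g_*$ first and the other functions in order of non-decreasing $r(g)$. Delete any function at distance zero from an earlier one, since its inequality in (2.4) is trivial or follows from the earlier inequality.

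*Parents.* Let $u_k=2^k\delta$ for $k\in\mathbf Z$. Give $g_*$ the level $k(g_*)=\infty$. Going through the list, let the *level* $k(g)$ be the smallest integer $k$ such that

$$k(h)>k\quad\text{and}\quad\|g-h\|\le2u_k\quad\text{for some earlier }h,$$

and call one such $h$ the *parent* $p(g)$. There is a smallest $k$, because $h=g_*$ qualifies for large $k$ and the finitely many distances are positive. Since $k(g)-1$ does not qualify,

$$\|g-h\|>u_{k(g)}\quad\text{for every earlier }h\text{ with }k(h)\ge k(g). \tag{2.5}$$

*The union bound.* If $h\ne g_*$ is the $m$-th function of level $k$ in the list, apply Lemma 1.1 to $h-p(h)$, with $t=x+3|k|+2\log m$. As $x+3|k|\le(1+|k|)^2x$, we obtain

$$\sqrt n\,\langle W,h-p(h)\rangle\le4Ku_k\left(\sqrt{2\log m}+(1+|k|)\sqrt x\right). \tag{2.6}$$

These inequalities hold for all $h$ at once, outside an event of probability at most

$$e^{-x}\sum_{k\in\mathbf Z}e^{-3|k|}\sum_{m\ge1}m^{-2}\le2e^{-x}.$$

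*The path to $g_*$.* Suppose that they all hold. Fix $g\ne g_*$ in the list, and let $r=r(g)$. The path $g,p(g),p(p(g)),\ldots$ moves backwards through the list, has strictly increasing levels, and ends at $g_*$.

Let $h\ne g_*$ be on this path, and let it be the $m$-th function of level $k$. The first $m$ functions of level $k$ come no later than $g$, so *by the sorting they all lie in $\mathcal G_*(r)$*. By (2.5), they are at distance more than $u_k$ from each other and from $g_*$. Hence

$$\log m\le H(u_k/2,\mathcal G_*(r))\quad\text{and}\quad u_k\le r.$$

Let $l\ge0$ be the largest integer with $u_l\le r$. Adding (2.6) along the path yields

$$\sqrt n\,\langle W,g-g_*\rangle\le4K\sum_{k\le l}u_k\left(\sqrt2\,H^{1/2}(u_k/2,\mathcal G_*(r))+(1+|k|)\sqrt x\right).$$

The entropy is non-increasing in $u$, and the intervals $(u_k/4,u_k/2]$, $k\le l$, are disjoint subsets of $(0,r]$. Thus

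$$\sum_{k\le l}u_kH^{1/2}(u_k/2,\mathcal G_*(r))\le4J_*(r).$$

Moreover,

$$\sum_{k\le l}u_k(1+|k|)=(4+l2^{l+1})\delta\le4^{l+1}\delta\le4r^2/\delta.$$

Using (2.3) and $\sqrt x/\delta=\sqrt n/c$, we conclude that

$$\langle W,g-g_*\rangle\le16(\sqrt2+1)Kr^2/c\le40Kr^2/c.$$

This is (2.4). □

The bound in expectation follows by integration, as in van de Geer (2001).

**Lemma 2.2.** *In the setting of Theorem 2.1, if $\tau(\hat g_n|g_0)$ is measurable, then*

$$\mathbf E\tau^2(\hat g_n|g_0)\le2(\tau^2(g_*|g_0)+\delta_n^2)+\frac{2c^2}{n}.$$

**Proof.** By (2.2) and $n\delta_n^2\ge c^2$, the expectation exceeds $2(\tau^2(g_*|g_0)+\delta_n^2)$ by at most

$$4\int_{\delta_n^2}^\infty e^{-ns/c^2}\,ds\le\frac{4c^2}{en}.$$

□

The factor 2 in front of $\tau^2(g_*|g_0)+\delta^2$ in (2.2) can be lowered to $1+\epsilon$, for $0<\epsilon\le1$, provided that $c\ge500K/\epsilon$. Indeed, $a^2\ge(1+\epsilon)(b^2+\delta^2)$ implies $r^2(\hat g_n)\le2a^2+2b^2\le(6/\epsilon)(a^2-b^2)$, and nothing else in the proof changes.

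**3. Examples.** In both examples, $c=500K$.

**3.1. Penalty on the dimension.** This example shows the explicit constants for a non-convex penalty. Let the $z_i$ be distinct, let $\psi_1,\ldots,\psi_n$ be orthonormal for $\|\cdot\|$, and let $\mathcal G$ be their span. Take $\mathrm{pen}^2(g)=\lambda_0^2d_g/n$, where $d_g$ is the smallest $d\ge0$ such that $g$ is in the span of $\psi_1,\ldots,\psi_d$.

The set $\mathcal G_*(r)$ lies in a ball of radius $r$ in a space of dimension $d\le nr^2/\lambda_0^2$. The usual comparison of volumes gives $N(u,\mathcal G_*(r))\le(3r/u)^d$ for $u\le r$. By the Cauchy–Schwarz inequality,

$$J_*(r)\le r\sqrt{d(1+\log3)}\le\frac{3\sqrt n\,r^2}{2\lambda_0}.$$

For $\lambda_0\ge750K$, we may therefore take $\Psi_*(r)=(\sqrt n\,r^2/c)\vee r$ and $\delta_n=c/\sqrt n$. Lemma 2.2 gives

$$\mathbf E\tau^2(\hat g_n|g_0)\le2\inf_{g\in\mathcal G}\tau^2(g|g_0)+\frac{4c^2}{n}.$$

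This is Lemma 3.9 of van de Geer (2001), with numerical constants.

**3.2. The maximal inequality.** Let $T$ be a finite set of functions with $0\in T$, and let $R>0$ be such that $\|f\|\le R$ on $T$. Put $J=\int_0^RH^{1/2}(u,T)\,du$. We deduce from the statement of Theorem 2.1 that

$$\mathbf P\left(\sqrt n\max_{f\in T}\langle W,f\rangle>c(J+R\sqrt x)\right)\le2e^{-x},\quad x\ge1. \tag{3.1}$$

Choose

$$\delta=c\sqrt{\frac xn},\qquad\lambda=\frac{\sqrt n\,\delta^2}{c(J+R\sqrt x)},$$

so that $\lambda R\le\delta$. Take $\mathcal G=\lambda T$ and $g_0=g_*=0$. Let $\mathrm{pen}(0)=0$, and $\mathrm{pen}^2(g)=2\delta^2-\|g\|^2$ for $g\ne0$. Then $J_*(r)\le\lambda J$ for all $r$, and the theorem applies with $\Psi_*(r)=\lambda J\vee r$ and $\delta_n=\delta$.

On the event in (3.1), some $g\in\mathcal G$ has $\langle W,g\rangle>\delta^2$, and so has a smaller value of (2.1) than the zero function. Then $\hat g_n\ne0$, which means that $\tau^2(\hat g_n|g_0)=2\delta^2$. Thus (2.2) implies (3.1).

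**4. Conclusion.** By Subsection 3.2, every proof of Theorem 2.1 also proves Dudley's bound for the process $\langle W,\cdot\rangle$. A fair comparison of proofs must therefore include the maximal inequalities they quote. In Section 2, all that remains of this work is the sum along one path. That sum is a chaining argument, an idea due to Kolmogorov and Dudley.

The shortest earlier route to the full theorem that we know of is the original one, with a streamlined maximal inequality such as those of van de Geer and Lederer (2013) or Dirksen (2015). It chooses nets and projections for each $\mathcal G_*(2^j\delta)$, bounds the largest link at each resolution, derives a tail bound for the supremum, and then takes a further union bound over $j$. In our proof there is no index $j$. Each function has one link, whose threshold (2.6) is set without reference to a radius or an entropy. Entropy enters only afterwards, as a deterministic bound on the position $m$.

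Peeling can also be avoided under convexity, as in van de Geer (2007), Chatterjee (2014), and van de Geer and Wainwright (2017). Those arguments do not cover arbitrary classes and penalties, and they still need a separate bound for the supremum of the empirical process.

Closest in form to (2.4) are chaining bounds that hold for all indices simultaneously, with a threshold depending on the index. Panchenko (2007, Theorem 14.1) stops the entropy integral at the distance from the index to the origin, but his integrand is the entropy of the whole class. Audibert and Bousquet (2007), Maurer (2010), Xu (2026), and Hu and Simchi-Levi (2026) give bounds in terms of priors or codes, the last explicitly without peeling. To reach Theorem 2.1 this way, one has to prove such a bound and then assemble a prior or code from nets of the sets $\mathcal G_*(r)$ at all dyadic radii and resolutions. Sorting makes that construction unnecessary.

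Several ingredients of our proof are borrowed. The reduction to (2.4) is van de Geer's. The rule for choosing parents is a variant of insertion into the cover tree of Beygelzimer, Kakade and Langford (2006), with one node per point as in Izbicki and Shelton (2015). Chaining along a tree, with a union bound weighted over the levels, appears in van de Geer and Lederer (2013), and greedily built chaining trees appear in Contal and Vayatis (2016). Summable weights such as $m^{-2}$ are standard in model selection, see Barron, Birgé and Massart (1999). The step that we have not found elsewhere is to insert the functions in order of $\tau(g|g_*)$, so that a single tree is governed by the local entropy at every radius.
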